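# Posterior Contraction by a Volume Argument for Compositional Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the contraction theorem of Saravanan, Salla, and Kota (2026) for learning a stochastic grammar of linear modules from $m$ tasks with $n$ examples each. Their predictive rate is

$$\delta_{m,n}^2=\frac{K_{\rm eff}\log m+rd^2\log(mn)}{m}.$$

We observe that $\exp(-m\delta_{m,n}^2)$ is exactly the relative volume of a shrunken copy of the parameter space, on which the likelihood falls by at most a factor bounded in probability. This one fact controls both the numerator and the denominator in Bayes' formula. The proof uses no tests, covering numbers, Kullback–Leibler neighborhoods, or general contraction theorem. It also removes the growth condition on $n$ from the predictive theorem and gives the explicit radius $M\delta_{m,n}$ for every $M>\sqrt{3/2}$. The structural rates, with exponent $\kappa=1$ in regular families and $\kappa=2$ in the duplicated-module family, then follow from one bound on characteristic functions.

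## 1. Introduction

A learner who sees many tasks assembled from the same modules can try to predict the data of a further task, or to recover the mechanism that assembles the tasks. Saravanan et al. (2026) study both problems in a model whose unknown is

$$\eta^\star=(\pi^\star,\Theta^\star),$$

a law on programs together with a library of matrices. Their central result is that the posterior contracts at rate $\delta_{m,n}$ in a predictive Hellinger distance (their Theorem 3.3). Under an inverse inequality of exponent $\kappa$, it therefore contracts at rate $\delta_{m,n}^{1/\kappa}$ in the parameter (their Theorem 3.5). We prove these statements from first principles.

The original proof, which is the only earlier one we know, follows the testing method. It combines robust tests between Hellinger balls (Birgé, 2013) with entropy, prior-mass, and design-concentration estimates, and then invokes the theorem of Ghosal and van der Vaart (2007). Some general methods avoid tests, but they retain a cover of the model (Walker et al., 2007) or replace the posterior by a fractional one (Bhattacharya et al., 2019).

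The closest earlier argument is that of Walker and Hjort (2001), who prove consistency by bounding a likelihood ratio $R$ by $(\sup R)^{1/2}R^{1/2}$. That argument needs a separate bound on $\sup R$; see Bariletto et al. (2025) and Bariletto and Walker (2026) for recent treatments. We obtain the bound by shrinking the parameter set toward a point. Blum and Kalai (1999) used this device for universal portfolios, and Hazan et al. (2007) used it on general convex sets. Our contribution is to combine the two ideas, shrinking the weights by $1/m$ and the modules by $1/(mn)$. The resulting volume is

$$v:=m^{-K_{\rm eff}}(mn)^{-rd^2}=e^{-m\delta_{m,n}^2},\tag{1}$$

and the same set supplies the lower bound on the marginal likelihood.

Our first result is the predictive theorem, in a finite-sample form and under weaker hypotheses than the original. Our second is structural contraction, including the regular and singular inverse inequalities. The regular inequality also yields local identifiability and an extra factor $n^{-1/2}$ in the rate for the modules. The minimax bounds, oracle decoding bound, and zero-observability construction of the source paper are separate results that we do not revisit.

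Section 2 fixes the model, Section 3 states the results, and Section 4 compares the two proofs. Complete proofs are in the appendices. Appendices A and B contain the whole proof of the main theorem.

## 2. Task Grammars and the Reduced Experiment

We use the model of Saravanan et al. (2026).

**Programs and data.** Fix integers $r\ge2$ and $d,L\ge1$, and reals $B,\sigma>0$. Let $\mathcal L$ be a nonempty set of words over $\{1,\dots,r\}$ with lengths between $1$ and $L$, and put $K_{\rm eff}=|\mathcal L|-1$. A parameter $\eta=(\pi,\Theta)$ consists of a strictly positive probability vector $\pi$ on $\mathcal L$ and a library $\Theta=(A_1,\dots,A_r)$ of real $d\times d$ matrices with $\|A_a\|_{\rm op}\le B$. The parameter set $\Xi$ is bounded and convex. A program $z=(z_1,\dots,z_t)$ acts through $A_z=A_{z_t}\cdots A_{z_1}$.

For $i=1,\dots,m$ we observe $d\times n$ matrices $X_i$ and

$$Y_i=A_{Z_i}X_i+E_i,\qquad Z_i\sim\pi,$$

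where $n\ge d+1$. The entries of $X_i$ are $\mathcal N(0,1)$, those of $E_i$ are $\mathcal N(0,\sigma^2)$, and all entries and programs are independent. The law of one task is $Q_\eta^{(n)}$. Probabilities and expectations refer to a fixed truth $\eta^\star\in\Xi$, which may lie on the boundary $\|A_a\|_{\rm op}=B$.

**Prior and posterior.** Let $\mu$ be the uniform probability measure on $\Xi$. We assume only that the prior $\Pi$ dominates a positive multiple of $\mu$ on some neighborhood of $\eta^\star$ in $\Xi$. This follows from Assumption A.2 of the source paper, which asks for a product prior with a continuous positive density near $\eta^\star$. The posterior is

$$\Pi_m(F)=\frac{\int_FR\,d\Pi}{\int_\Xi R\,d\Pi},\qquad R(\eta)=\frac{\ell(\eta)}{\ell(\eta^\star)},\qquad \ell(\eta)=\prod_{i=1}^m\sum_{z\in\mathcal L}\pi_z\,e^{-\|Y_i-A_zX_i\|_F^2/(2\sigma^2)}.\tag{2}$$

**Predictive distance.** The matrix $G_i=X_iX_i^\top$ is almost surely invertible. Let $\widehat W_i=Y_iX_i^\top G_i^{-1}$, and let $q_{\eta,i}$ be its conditional density given $X_i$ under $\eta$. With $X=(X_1,\dots,X_m)$, define

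$$h_i^2(\eta)=1-\int\sqrt{q_{\eta,i}\,q_{\eta^\star,i}},\qquad \bar h_X^2(\eta)=\frac1m\sum_{i=1}^mh_i^2(\eta).$$

**Quotient distance.** A permutation $g$ of the symbols that preserves $\mathcal L$ relabels the weights and modules without changing the law of the data. Writing $\|\Theta\|=\sum_a\|A_a\|_F$, set

$$d_q(\eta,\eta^\star)=\min_g\big(\|g\cdot\pi-\pi^\star\|_1+\|g\cdot\Theta-\Theta^\star\|\big).$$

We call $\eta$ *aligned* if the identity attains the minimum. Every parameter has an aligned relabeling.

**Proposition 2.1** (Moments of the likelihood ratio)**.** *Given $X_i$ and $Z_i=z$, the rows of $\widehat W_i-A_z$ are independent $\mathcal N(0,\sigma^2G_i^{-1})$ vectors. Moreover, for every $\eta\in\Xi$,*

$$\mathbb E[R(\eta)\mid X]=1,\qquad \mathbb E\big[\sqrt{R(\eta)}\,\big|\,X\big]\le e^{-m\bar h_X^2(\eta)}.\tag{3}$$

## 3. Main Results

Limits are taken as $m\to\infty$ along any sequence $n=n_m\ge d+1$. Positive constants $c,C$ may change from line to line. They may depend on the model, truth, prior, and other fixed quantities, but never on $m$, $n$, or $\eta$.

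### 3.1. Predictive contraction

**Theorem 3.1** (Main theorem)**.** *There is an $m_0$, and for each $\alpha\in(0,1)$ a constant $C_\alpha$, with the following property. For all $m\ge m_0$, $n\ge d+1$, and $M>0$, with probability at least $1-\alpha$,*

$$\Pi_m\big(\bar h_X(\eta)>M\delta_{m,n}\big)\le C_\alpha\exp\!\big(-(M^2-\tfrac32)\,m\delta_{m,n}^2\big).\tag{4}$$

*In particular, the left side tends to zero in probability for every $M>\sqrt{3/2}$.*

This contains Theorem 3.3 of the source paper. That theorem has an unspecified threshold for $M$ and requires $n$ to grow at least logarithmically in $m$.

### 3.2. Structural contraction and inverse exponents

Fix $\tau\in(0,1)$ and let

$$\mathcal G=\{(1-\tau)nI_d\preceq G_i\preceq(1+\tau)nI_d\ \text{ for all }i\le m\}.$$

The source paper assumes $me^{-cn}\to0$, where $c$ is chosen so that a single design violates these bounds with probability $O(e^{-cn})$. We use only the consequence $\mathbb P(\mathcal G)\to1$.

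**Theorem 3.2** (Structural contraction)**.** *Suppose that $\mathbb P(\mathcal G)\to1$. Let $\kappa\ge1$ and $\rho_\star,c_\star,\underline h>0$ be such that, on $\mathcal G$ and for all large $m$,*

$$d_q(\eta,\eta^\star)\le\rho_\star\ \Longrightarrow\ \bar h_X^2(\eta)\ge c_\star d_q(\eta,\eta^\star)^{2\kappa},\tag{5}$$

$$d_q(\eta,\eta^\star)\ge\rho_\star\ \Longrightarrow\ \bar h_X(\eta)\ge\underline h.\tag{6}$$

*Then $\Pi_m\big(d_q(\eta,\eta^\star)>M\delta_{m,n}^{1/\kappa}\big)\to0$ in probability for every sufficiently large constant $M$.*

Call $\eta^\star$ *regular* if the operators $A_z^\star$, $z\in\mathcal L$, are distinct and the map $\Theta\mapsto(A_z)_{z\in\mathcal L}$ has injective derivative at $\Theta^\star$. These are the conditions $\gamma_{\rm comp}>0$ and $\lambda_{\rm lin}>0$ of the source paper.

**Proposition 3.3** (Regular inverse inequality)**.** *If $\eta^\star$ is regular, there is $\rho_{\rm reg}\in(0,1]$ such that, for all $m\ge1$ and $n\ge d+1$, on $\mathcal G$, every aligned $\eta$ with $d_q(\eta,\eta^\star)\le\rho_{\rm reg}$ satisfies*

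$$d_q(\eta,\eta^\star)\le\|\pi-\pi^\star\|_1+\min\{1,\sqrt n\,\|\Theta-\Theta^\star\|\}\le C\,\bar h_X(\eta).\tag{7}$$

**Corollary 3.4** (Regular families)**.** *Let $\eta^\star$ be regular.*

1. *If $d_q(\eta,\eta^\star)\le\rho_{\rm reg}$ and $Q_\eta^{(n)}=Q_{\eta^\star}^{(n)}$ for some $n\ge d+1$, then $d_q(\eta,\eta^\star)=0$.*
2. *If $\mathbb P(\mathcal G)\to1$ and (6) holds with $\rho_\star=\rho_{\rm reg}$, then the conclusion of Theorem 3.2 holds with $\kappa=1$.*
3. *If, in addition to the hypotheses of part 2, $\delta_{m,n}\to0$, then the posterior concentrates on parameters whose aligned relabelings satisfy $\|\Theta-\Theta^\star\|\le C\delta_{m,n}/\sqrt n$.*

Parts 1 and 2 are Theorem 3.1 and Corollary 3.6 of the source paper. The choice of $\rho_{\rm reg}$ does not affect the hypothesis of part 2, because (5) and (6) at one radius imply (6) at every positive radius, with another constant. Part 3 sharpens the module rate. Wei and Nguyen (2022) obtain a gain of the same kind for mixtures of product distributions.

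For the singular case, take $r=2$, $\mathcal L=\{(1),(2)\}$, and $\|A^\star\|_{\rm op}<B$. The *duplicated family* is

$$\eta_\Delta=\big((\tfrac12,\tfrac12),(A^\star+\Delta,A^\star-\Delta)\big),\qquad \Delta\in\mathcal D=\{\Delta:\|A^\star\pm\Delta\|_{\rm op}\le B\}.$$

The truth is $\eta_0$, and $d_q(\eta_\Delta,\eta_0)=2\|\Delta\|_F$.

**Proposition 3.5** (Duplicated modules)**.** *On $\mathcal G$, uniformly over $\Delta\in\mathcal D$,*

$$\bar h_X^2(\eta_\Delta)\asymp\min\{1,\ n^2d_q(\eta_\Delta,\eta_0)^4\}.\tag{8}$$

*Suppose that $\mathbb P(\mathcal G)\to1$ and that the prior on $\Delta$ has density at least $c_0$ on $\{\sqrt n\|\Delta\|_F\le c_0\}$, for a fixed $c_0>0$. Suppose also that either (a) the prior is supported on $\{\sqrt n\|\Delta\|_F\le\rho\}$ for a fixed $\rho$, or (b) $\delta_{m,n}\to0$. Then, for every sufficiently large constant $M$,*

$$\Pi_m\big(d_q(\eta_\Delta,\eta_0)>M\delta_{m,n}^{1/2}/\sqrt n\big)\to0\quad\text{in probability}.$$

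Case (a) is Proposition 3.7 of the source paper, whose prior is specified in its Corollary F.18. That prior varies with $n$, and we read its positivity near zero as uniform in $n$. Case (b) also allows a fixed prior on all of $\mathcal D$. A one-sided prior in dimension one is covered by symmetrizing it, since $\eta_{-\Delta}$ is a relabeling of $\eta_\Delta$.

## 4. Proof Architecture

Up to factors bounded in probability, the main proof consists of three estimates, with $F=\{\bar h_X>M\delta_{m,n}\}$:

$$\sup R\lesssim v^{-1},\qquad \int R\,d\Pi\gtrsim v,\qquad \int_F\sqrt R\,d\Pi\lesssim v^{M^2}.$$

Together they give $\Pi_m(F)\lesssim v^{M^2-3/2}$.

**Shrinking and prediction.** Every $\eta$ lies in a set of volume $v$ on which $R$ is not much smaller than $R(\eta)$. Since $\int R\,d\mu$ has mean one, this gives the first estimate. The same fact at $\eta^\star$, where $R=1$, gives the second. The third is (3) integrated over $F$. The table shows what each step replaces in the source paper.

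| Original ingredient | Replacement |
|---|---|
| Robust tests (D.2–D.3) | The square-root moment in (3) |
| Local Hellinger bounds and entropy (D.6–D.7) | Our Lemma B.1 at an arbitrary $\eta$ |
| Kullback–Leibler bounds and prior thickness (D.8–D.10) | The same lemma at $\eta^\star$ |
| Balancing the rate (D.11) | The identity (1) |
| Design concentration (B.10, D.4) | Second moments of the data |
| The Ghosal–van der Vaart theorem | Markov's inequality |

**Frequencies and structure.** As in the source paper, we compare characteristic functions of the mixing measures. We keep track of the fact that $\bar h_X$ controls them at all frequencies of order $\sqrt n$. In the regular case, an explicit interpolating polynomial isolates each atom, which replaces the original argument by distributions and compactness. Interpolation is a familiar tool for mixtures; see Wu and Yang (2020). In the duplicated family a single frequency suffices.

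## 5. Discussion

The two terms of the predictive rate come from the two shrinking factors. A relative change of $1/m$ in the weights changes a product of $m$ mixture densities by a bounded factor. A change of $1/(mn)$ in the modules does the same, in probability, to a Gaussian likelihood of $mn$ examples. Neither fact involves identifiability, which explains why regular and singular truths obey the same predictive bound.

The argument uses convexity and boundedness of the parameter set. It retains the logarithms of the original rate, and we do not claim that they or the constant $\sqrt{3/2}$ are optimal.

## Impact Statement

This work makes an existing guarantee easier to verify. Its conclusions concern the linear Gaussian model of Section 2 and give no guarantee for systems outside that model.

## A. Least-Squares Reduction

This appendix records the classical sufficiency calculation, which the source paper also uses.

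*Proof of Proposition 2.1.* Given $Z_i=z$, we have $\widehat W_i-A_z=E_iX_i^\top G_i^{-1}$, which proves the first claim. Thus $q_{\eta,i}(w)$ equals $\sum_z\pi_z\exp(-\|(w-A_z)X_i\|_F^2/(2\sigma^2))$ times a factor free of $\eta$. Since $(Y_i-\widehat W_iX_i)X_i^\top=0$,

$$\|Y_i-A_zX_i\|_F^2=\|Y_i-\widehat W_iX_i\|_F^2+\|(\widehat W_i-A_z)X_i\|_F^2.$$

The first term on the right cancels from $R$, so $R(\eta)=\prod_i(q_{\eta,i}/q_{\eta^\star,i})(\widehat W_i)$. Given $X$, these factors are independent and have mean one. Their square roots have means $1-h_i^2\le e^{-h_i^2}$. This proves (3). □

## B. Shrunken Parameter Sets and Predictive Contraction

This appendix proves the main theorem from (3) and one lemma.

### B.1. The likelihood on a shrunken copy

For $\eta=(\pi,\Theta)\in\Xi$, define

$$S_\eta=\Big\{\Big(\pi+\frac{\tilde\pi-\pi}{m},\ \Theta+\frac{\tilde\Theta-\Theta}{mn}\Big):(\tilde\pi,\tilde\Theta)\in\Xi\Big\}.$$

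This set contains $\eta$, has diameter $O(1/m)$, and lies in $\Xi$ because the sets of weights and of libraries are convex. It is a copy of $\Xi$ scaled by $1/m$ in $K_{\rm eff}$ directions and by $1/(mn)$ in $rd^2$ directions. Hence $\mu(S_\eta)=v$ for every $\eta$, including boundary points.

**Lemma B.1** (Likelihood comparison)**.** *For $m\ge2$ there is a random variable $T\ge1$ with $\mathbb E\log T\le C$ such that*

$$R(\eta')\ge R(\eta)/T\qquad\text{for all }\eta\in\Xi\text{ and }\eta'\in S_\eta.$$

*Proof.* Put $b=\max\{1,B\}^L$, so that every composed operator has operator norm at most $b$. In passing from $\eta$ to $\eta'$, each module moves by at most $2B/(mn)$ in operator norm. Changing one factor at a time gives $\|A_z'-A_z\|_{\rm op}\le2Lb/(mn)$. With $V_i=\|X_i\|_F(\|Y_i\|_F+b\|X_i\|_F)$, it follows that

$$\|Y_i-A_z'X_i\|_F^2-\|Y_i-A_zX_i\|_F^2=\big\langle(A_z-A_z')X_i,\ 2Y_i-(A_z+A_z')X_i\big\rangle\le\frac{4Lb}{mn}V_i.$$

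Also $\pi_z'\ge(1-1/m)\pi_z$, and $(1-1/m)^m\ge1/4$. Termwise comparison in (2) proves the inequality with

$$T=4\exp\Big(\frac{2Lb}{\sigma^2mn}\sum_{i=1}^mV_i\Big).$$

Finally, $\mathbb E\|X_i\|_F^2=nd$ and $\mathbb E\|Y_i\|_F^2\le(b^2+\sigma^2)nd$. Cauchy–Schwarz gives $\mathbb EV_i\le(2b+\sigma)nd$, so $\mathbb E\log T\le C$. □

### B.2. The posterior bound

*Proof of Theorem 3.1.* Let $F=\{\eta:\bar h_X(\eta)>M\delta_{m,n}\}$, a set determined by $X$, and put

$$I=\int_\Xi R\,d\mu,\qquad J=v^{-M^2}\int_F\sqrt R\,d\Pi.$$

By (1), (3), and Tonelli's theorem applied conditionally on $X$, we have $\mathbb EI=1$ and $\mathbb EJ\le1$.

Integrating Lemma B.1 over $S_\eta$ against $\mu$ gives $I\ge vR(\eta)/T$ for every $\eta$. Therefore

$$\sup R\le TI/v.$$

For all $m$ beyond some $m_0\ge2$, the set $S_{\eta^\star}$ lies in the neighborhood on which $\Pi\ge c\mu$. Since $R(\eta^\star)=1$, the same lemma gives

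$$\int_\Xi R\,d\Pi\ge\Pi(S_{\eta^\star})/T\ge cv/T.$$

Consequently,

$$\Pi_m(F)\le\frac{(\sup R)^{1/2}\int_F\sqrt R\,d\Pi}{\int_\Xi R\,d\Pi}\le c^{-1}\,T^{3/2}I^{1/2}J\;v^{M^2-3/2}.$$

By Markov's inequality, with probability at least $1-\alpha$ we have $\log T\le3C/\alpha$, $I\le3/\alpha$, and $J\le3/\alpha$. This proves (4). The convergence statement follows from $v\le1/m$. □

## C. Inverse Inequalities and Structural Rates

We first pass from prediction to structure, and then verify the two inverse inequalities. Throughout, $\mathrm i=\sqrt{-1}$ and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

### C.1. From prediction to structure

*Proof of Theorem 3.2.* Since $d_q$ is bounded, (5) and (6) together give $d_q(\eta,\eta^\star)\le C\bar h_X(\eta)^{1/\kappa}$ for all $\eta\in\Xi$, on $\mathcal G$. Apply Theorem 3.1 with $M=2$. □

### C.2. A bound on characteristic functions

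For $\xi\in\mathbb R^{d\times d}$, let $\psi_\eta(\xi)=\sum_z\pi_ze^{\mathrm i\langle\xi,A_z\rangle}$. The next lemma is the deconvolution step of Saravanan et al. (2026, Lemmas F.3–F.4), with the dependence on $n$ retained.

**Lemma C.1** (Frequencies of order $\sqrt n$)**.** *On $\mathcal G$, for all $\eta$ and $\xi$,*

$$|\psi_\eta(\xi)-\psi_{\eta^\star}(\xi)|\le2\sqrt2\,\exp\Big(\frac{\sigma^2\|\xi\|_F^2}{2(1-\tau)n}\Big)\,\bar h_X(\eta).$$

*Proof.* Choose $i$ with $h_i(\eta)\le\bar h_X(\eta)$. By Proposition 2.1, the characteristic function of $q_{\eta,i}$ is

$$\psi_\eta(\xi)\exp\big(-\tfrac12\sigma^2\operatorname{tr}(\xi G_i^{-1}\xi^\top)\big).$$

It differs from that of $q_{\eta^\star,i}$ by at most $\int|q_{\eta,i}-q_{\eta^\star,i}|$, which is at most $2\sqrt2\,h_i(\eta)$ by Cauchy–Schwarz. Divide by the Gaussian factor and use $G_i\succeq(1-\tau)nI_d$. □

### C.3. Regular families

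*Proof of Proposition 3.3.* The first inequality in (7) holds because $\eta$ is aligned and $\rho_{\rm reg}\le1$. For the second, put

$$\varepsilon=\max_z\|A_z-A_z^\star\|_F,\qquad s=\min\{1,\sqrt n\,\varepsilon\}.$$

The polynomial map $\Theta\mapsto(A_z)_z$ has injective derivative at $\Theta^\star$. For small $\rho_{\rm reg}$, Taylor's theorem therefore gives $\varepsilon\asymp\|\Theta-\Theta^\star\|$. It suffices to show that $\|\pi-\pi^\star\|_1+s\le C\bar h_X(\eta)$.

Fix a matrix $\omega$ for which the numbers $w_z=e^{\mathrm i\langle\omega,A_z^\star\rangle}$ are distinct. Any sufficiently small $\omega$ outside the hyperplanes $(A_z^\star-A_u^\star)^\perp$, $z\ne u$, will do. Let $l_z$ be the Lagrange polynomial with $l_z(w_u)=\mathbf 1\{u=z\}$, and write

$$P_z(w)=3l_z(w)^2-2l_z(w)^3=\sum_kc_{zk}w^k.$$

Then $P_z(w_u)=\mathbf 1\{u=z\}$ and $P_z'(w_u)=0$ for every $u$. Hence $P_z(e^{\mathrm i\langle\omega,A_u\rangle})=\mathbf 1\{u=z\}+O(\varepsilon^2)$, and, uniformly in $\xi$,

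$$\sum_kc_{zk}\psi_\eta(\xi+k\omega)=\sum_u\pi_ue^{\mathrm i\langle\xi,A_u\rangle}P_z\big(e^{\mathrm i\langle\omega,A_u\rangle}\big)=\pi_ze^{\mathrm i\langle\xi,A_z\rangle}+O(\varepsilon^2).$$

At $\eta^\star$ the same identity holds with no error term. Subtracting the two and applying Lemma C.1 to each of the finitely many frequencies gives

$$\big|\pi_z-\pi_z^\star e^{\mathrm i\langle\xi,A_z^\star-A_z\rangle}\big|\le C\big(\bar h_X(\eta)+\varepsilon^2\big)\qquad\text{whenever }\|\xi\|_F\le\sqrt n.\tag{9}$$

Taking $\xi=0$ bounds each $|\pi_z-\pi_z^\star|$. Next take $z$ attaining $\varepsilon$, and choose $\|\xi\|_F\le\sqrt n$ with $\langle\xi,A_z^\star-A_z\rangle=s$. The imaginary part in (9) then has modulus $\pi_z^\star\sin s\ge\pi_z^\star s/2$. Thus

$$\|\pi-\pi^\star\|_1+s\le C\big(\bar h_X(\eta)+\varepsilon^2\big).$$

Decrease $\rho_{\rm reg}$ so that $\varepsilon\le\min\{1,1/(2C)\}$. Then $C\varepsilon^2\le\varepsilon/2\le s/2$, and this term is absorbed on the left. □

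*Proof of Corollary 3.4.* For part 1, take $m=1$. Equality of the task laws gives $\bar h_X(\eta)=0$ almost surely. The event $\mathcal G$ contains a nonempty open set of designs, so it has positive probability. Now (7) gives $d_q(\eta,\eta^\star)=0$.

Part 2 follows from Theorem 3.2, since (7) implies (5) with $\kappa=1$.

For part 3, the posterior concentrates on $\{\bar h_X\le2\delta_{m,n}\}$ by Theorem 3.1. On $\mathcal G$ and for large $m$, (6) places this set within distance $\rho_{\rm reg}$ of $\eta^\star$, and the right side of (7) is less than one there. Hence $\sqrt n\|\Theta-\Theta^\star\|\le2C\delta_{m,n}$ after alignment. □

### C.4. The duplicated family

*Proof of Proposition 3.5.* Put $s=\min\{1,\sqrt n\|\Delta\|_F\}$. Equation (8) is equivalent to $\bar h_X(\eta_\Delta)\asymp s^2$.

*Lower bound.* Choose $\|\xi\|_F\le\sqrt n$ with $\langle\xi,\Delta\rangle=s$. Since $\psi_{\eta_\Delta}(\xi)=e^{\mathrm i\langle\xi,A^\star\rangle}\cos\langle\xi,\Delta\rangle$, Lemma C.1 gives

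$$s^2/3\le1-\cos s\le C\,\bar h_X(\eta_\Delta).$$

*Upper bound.* The case $s=1$ follows from $\bar h_X\le1$. For $s<1$ we repeat the $\chi^2$ calculation of the source paper (Lemma F.16). Let $a=\|\Delta X_i\|_F^2/\sigma^2$, so that $a\le2s^2/\sigma^2$ on $\mathcal G$. Under $\eta_0$, the likelihood ratio of task $i$ is $\Lambda=e^{-a/2}\cosh U$, where $U=\langle E_i,\Delta X_i\rangle/\sigma^2$ is $\mathcal N(0,a)$ given $X_i$. Therefore

$$2h_i^2=\mathbb E\big[(\sqrt\Lambda-1)^2\mid X_i\big]\le\mathbb E\big[(\Lambda-1)^2\mid X_i\big]=\cosh a-1\le Cs^4.$$

*Contraction.* Run the proof in Appendix B.2 with $\mu$ uniform on $\mathcal D$, and with $S_{\eta_\Delta}$ replaced by its subset indexed by $\Delta+(\mathcal D-\Delta)/(mn)$. That proof uses three properties of these sets, and all of them persist:

- Lemma B.1 holds on them, since they are subsets of the original sets.
- They lie in the convex set $\mathcal D$ and have $\mu$-measure $(mn)^{-d^2}\ge v$.
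- The set at the truth, $\mathcal D/(mn)$, lies in $\{\sqrt n\|\Delta\|_F\le c_0\}$ for large $m$, so it has prior mass at least $cv$.

The posterior thus concentrates on $\{\bar h_X\le2\delta_{m,n}\}$, where $s^2\le C\delta_{m,n}$ on $\mathcal G$ by the lower bound. In case (a), $\sqrt n\|\Delta\|_F\le\max\{1,\rho\}\,s$ on the support of the prior. In case (b), eventually $s<1$ on this set, so $\sqrt n\|\Delta\|_F=s$. In both cases,

$$d_q(\eta_\Delta,\eta_0)=2\|\Delta\|_F\le C\,\delta_{m,n}^{1/2}/\sqrt n.\qquad\square$$
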